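\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Minimax Robust Quickest Change Detection and Diagnosis at Every Contamination Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\boldmath
The detection and diagnosis of a change is studied when an unknown fraction of the observations are outliers.
Existing minimax robust procedures must be tuned to this fraction.
We show that, for every pair of nominal distributions, a single recursive detection procedure is minimax to within an additive constant at all positive contamination levels below the breakdown point simultaneously.
A first-order counterpart holds for diagnosis with type-specific error constraints.
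When all errors share one constraint, we determine the exact cost of not knowing the level.
This cost is nil for Gaussian mean changes but is unbounded in general, as it is for detection with total variation neighbourhoods.
\end{abstract}

\section{Introduction}

Quickest change detection seeks to raise an alarm soon after the distribution of a process changes, and quickest change diagnosis seeks also to name which of $J$ change-types has occurred.
Robust procedures for both problems guard against outliers by surrounding each nominal distribution with a contamination neighbourhood.
The size of these neighbourhoods is rarely known.
A procedure tuned to too small a size can lose its control of false alarms, whilst one tuned to too large a size discards information.
In this paper, we ask whether one procedure can be minimax for all sizes at once.

The theory for a known contamination level is well developed.
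The cumulative sum (CUSUM) rule is exactly optimal under Lorden's criterion \cite{Lorden1971,Moustakides1986}, and it is exactly minimax when run with Huber's clipped likelihood ratio \cite{Huber1965,Unnikrishnan2011}.
Asymptotic results for more general uncertainty sets are given in \cite{Molloy2017}.
For Nikiforov's diagnosis problem \cite{Nikiforov1995}, Molloy \cite{Molloy2020} studied a robust version of the matrix CUSUM (MCUSUM) algorithm of \cite{Oskiper2002}.
He noted that the uncertainty sets may themselves be unavailable, and bounded the performance of misspecified algorithms.
Those bounds leave open how well any procedure can perform without knowing the sets.

Recent procedures adapt to the actual post-change or alternative distribution, but take the pre-change or null set as given \cite{Ramdas2026,Saha2026}.
In other problems, ignorance of the contamination level is known to be costly.
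Huber's fixed-sample test can fail when the level is slightly underestimated \cite{Vallinayagam2026}, robust estimators lose efficiency \cite{Rieder2008}, and adaptive confidence intervals must be much wider \cite{Luo2024}.
The work closest to ours is that of Mei \cite{Mei2006} on exponential families with unknown pre- and post-change parameters.
Mei measured efficiency by the ratio of the logarithm of the mean time to false alarm to the delay (see also \cite{Brodsky2008}).
He showed that no procedure is efficient at every parameter pair, and constructed first-order optimal procedures from pairs of weight functions.
We borrow this notion of efficiency and this use of weights.

Our main contribution is to show that ignorance of the contamination level costs only a bounded number of observations in quickest change detection.
For arbitrary nominal distributions, we construct one recursive procedure that, at every level, has a delay within a constant of the best procedure that knows the level and has the same mean time to false alarm.
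The result rests on a new inequality: the logarithm of the relative entropy between two contamination neighbourhoods is strictly submodular in their levels.
We extend the result to diagnosis, and we give an exact formula for the best efficiency attainable at all levels under the criterion of \cite{Molloy2020}.
The formula shows that the phenomenon depends on the form of the neighbourhoods, since it fails for total variation balls.

The paper proceeds as follows.
Section \ref{sec:problem} poses the problem.
Section \ref{sec:levels} proves the submodularity inequality and two performance bounds.
Section \ref{sec:robust} contains our main results, Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes.

\section{Problem Statement}
\label{sec:problem}

Let $Y_k$, $k \geq 1$, be independent observations in a measurable space, let $\mathcal{P}$ be the set of distributions on that space, and let $\mathcal{F}_k \triangleq \sigma(Y_1,\ldots,Y_k)$.
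We write $\mu(g) \triangleq \int g \,\mathrm{d}\mu$ and denote relative entropy by $D(\nu\|\mu)$.
Under $P_\lambda^{\mu,\nu}$, the observations have distribution $\mu$ for $k < \lambda$ and $\nu$ for $k \geq \lambda$.
Under $P^\mu$, they all have distribution $\mu$.
Lorden's delay for a stopping time $T \geq 1$ is
\begin{equation*}
 \mathcal{W}(T;\mu,\nu) \triangleq \sup_{\lambda \geq 1} \esssup E_\lambda^{\mu,\nu}\left[ \left. (T-\lambda+1)^+ \right| \mathcal{F}_{\lambda-1} \right].
\end{equation*}

A diagnosis procedure $\eta = (T,d)$ consists of a stopping time and an $\mathcal{F}_T$-measurable decision $d \in \{1,\ldots,J\}$.
Detection is the case $J=1$.
Following \cite{Nikiforov1995,Molloy2020}, we restart $\eta$ after each alarm and let $T_{d=j}$ be the first time that type $j$ is announced.
When $E^\mu[T] < \infty$, Wald's identity gives
\begin{equation}
 \label{eq:wald}
 E^\mu[T_{d=j}] = E^\mu[T]/P^\mu(d=j).
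\end{equation}

We are given distinct nominal distributions $p_0,\ldots,p_J$, where $p_0$ describes the process before the change.
At contamination level $\epsilon > 0$, the uncertainty sets are
\begin{equation}
 \label{eq:sets}
 \mathcal{P}_j(\epsilon) \triangleq \{ (1-\epsilon)p_j + \epsilon H : H \in \mathcal{P} \}.
\end{equation}
Throughout, $(i,j)$ ranges over $0 \leq i \leq J$ and $1 \leq j \leq J$ with $i \neq j$.
The worst delay and the worst mean time to false alarm or false isolation at level $\epsilon$ are
\begin{equation*}
 W_\epsilon(\eta) \triangleq \max_j \sup_{\mu \in \mathcal{P}_0(\epsilon),\, \nu \in \mathcal{P}_j(\epsilon)} \mathcal{W}(T;\mu,\nu),
 \qquad
 F_\epsilon(\eta) \triangleq \min_{(i,j)} \inf_{\mu \in \mathcal{P}_i(\epsilon)} E^\mu[T_{d=j}].
\end{equation*}
Every $\mu \in \mathcal{P}$ is absolutely continuous with respect to $(1-\epsilon)p_0+\epsilon\mu$, and so
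\begin{equation}
 \label{eq:domination}
 \mathcal{W}(T;\mu,\nu) \leq \sup_{\mu' \in \mathcal{P}_0(\epsilon)} \mathcal{W}(T;\mu',\nu) \quad \text{for all } \mu,\nu \in \mathcal{P}.
\end{equation}

When $\epsilon$ is known, the robust problem of \cite{Molloy2020} has the value
\begin{equation*}
 W_\epsilon^*(\gamma) \triangleq \inf \{ W_\epsilon(\eta) : F_\epsilon(\eta) \geq \gamma \}.
\end{equation*}
We seek one procedure $\eta$ for which the excess delay $W_\epsilon(\eta) - W_\epsilon^*(F_\epsilon(\eta))$ is small for every $\epsilon$.
Such a procedure lies near the minimax trade-off curve of each level.
It can be calibrated to a prescribed $\gamma$ at a reference level $\epsilon_0$, and then $F_\epsilon(\eta) \geq \gamma$ for all $\epsilon \leq \epsilon_0$.
Its position on the other curves cannot also be prescribed (see Corollary \ref{cor:unique}).

\section{Misspecified Contamination Levels}
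\label{sec:levels}

A procedure that does not know the level must tell a change observed at one level from no change at another.
In this section, we therefore take $J=1$ and compare $\mathcal{P}_0(x)$ with $\mathcal{P}_1(y)$ for different levels $x$ and $y$.

\subsection{Clipped Likelihood Ratios}

We identify $p_0$ and $p_1$ with densities under a common measure, and let $\Lambda \triangleq p_1/p_0 \in [0,\infty]$, with $0/0 \triangleq 1$.
Let $\tau > 0$ be the total variation distance between $p_0$ and $p_1$.
The two neighbourhoods first meet at the breakdown point $\epsilon^* \triangleq \tau/(1+\tau)$.
For $x,y \in (0,\epsilon^*)$, define
\begin{equation*}
 D(x,y) \triangleq \inf \{ D(\nu\|\mu) : \mu \in \mathcal{P}_0(x),\ \nu \in \mathcal{P}_1(y) \},
 \qquad D(x) \triangleq D(x,x).
\end{equation*}
Following Huber \cite{Huber1965}, define clipping points $U(x)$ and $L(y)$ by
\begin{equation}
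 \label{eq:clip}
 \int \left( p_1/U(x) - p_0 \right)^+ = \frac{x}{1-x},
 \qquad
 \int \left( L(y)p_0 - p_1 \right)^+ = \frac{y}{1-y}.
\end{equation}
The least favourable distributions are
\begin{equation*}
 \mu_x \triangleq (1-x)\max\{p_0,p_1/U(x)\} \in \mathcal{P}_0(x),
 \qquad
 \nu_y \triangleq (1-y)\max\{p_1,L(y)p_0\} \in \mathcal{P}_1(y).
\end{equation*}
Their log-likelihood ratio is
\begin{equation}
 \label{eq:score}
 z_{xy} \triangleq \log \frac{1-y}{1-x} + \log \min\{ U(x), \max\{ L(y), \Lambda \} \}.
\end{equation}
Thus $a \leq e^{z_{xy}} \leq b$, where
\begin{equation*}
 a \triangleq \frac{1-y}{1-x} L(y), \qquad b \triangleq \frac{1-y}{1-x} U(x).
\end{equation*}
The next lemma collects the properties that we need, most of which are classical.

\begin{lemma}
\label{lemma:huber}
The equations \eqref{eq:clip} have unique solutions $0 < L(y) < 1 < U(x) < \infty$, which are locally Lipschitz in $y$ and $x$.
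Moreover, $y \leq a < 1 < b \leq 1/x$, $D(x,y) = D(\nu_y\|\mu_x)$, and
\begin{align}
 \label{eq:null}
 \sup_{\mu \in \mathcal{P}_0(x)} \mu(e^{z_{xy}}) &= (1-x)p_0(e^{z_{xy}}) + xb = 1,\\
 \label{eq:alt}
 \inf_{\nu \in \mathcal{P}_1(y)} \nu(z_{xy}) &= (1-y)p_1(z_{xy}) + y\log a = D(x,y),\\
 \label{eq:pinsker}
 \min\{ D(\nu_y\|\mu_x), D(\mu_x\|\nu_y) \} &\geq 2\tau^2(2\epsilon^*-x-y)^2.
\end{align}
\end{lemma}
\begin{IEEEproof}
The function $\phi(s) = \int (sp_1-p_0)^+$ is continuous and convex, with $0 \leq \phi(s) \leq s$ and $\phi(1) = \tau > x/(1-x)$.
Hence $\phi(s) = x/(1-x)$ has a unique root $s = 1/U(x)$, which lies in $[x/(1-x),1)$.
Since $\phi(s)/s$ is non-decreasing, $\log U(x)$ is $1$-Lipschitz as a function of $\log(x/(1-x))$.
The same argument applies to $L(y)$, and we obtain $a \geq y$ and $b \leq 1/x$.

The measure $\mu_x-(1-x)p_0$ has mass $x$ and is concentrated where $e^{z_{xy}} = b$.
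This gives \eqref{eq:null}.
Similarly, $\nu_y-(1-y)p_1$ is concentrated where $e^{z_{xy}} = a$, so the first two expressions in \eqref{eq:alt} equal $D(\nu_y\|\mu_x)$.
The variational inequality
\begin{equation}
 \label{eq:variational}
 D(\nu\|\mu) \geq \nu(g) - \mu(e^g) + 1
\end{equation}
with $g = z_{xy}$ then shows that $D(x,y) = D(\nu_y\|\mu_x)$.

Finally, for $A = \{\Lambda > 1\}$ we have
\begin{equation*}
 \nu_y(A)-\mu_x(A) \geq (1-y)p_1(A)-(1-x)p_0(A)-x \geq \tau(2\epsilon^*-x-y),
\end{equation*}
because the middle expression vanishes at $x=y=\epsilon^*$ and both $p_1(A)$ and $1-p_0(A)$ are at least $\tau$.
Pinsker's inequality gives \eqref{eq:pinsker}.
In particular $\mu_x \neq \nu_y$, so $a < 1 < b$.
\end{IEEEproof}

\subsection{Submodularity of the Log Relative Entropy}

Fix a reference level $\epsilon_0 \in (0,\epsilon^*)$ and define the false alarm and delay profiles
\begin{equation}
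 \label{eq:profiles}
 f(\epsilon) \triangleq \exp\left( -\int_{\epsilon_0}^{\epsilon} \frac{U(t)-1}{(1-t)D(t)} \,\mathrm{d}t \right),
 \qquad
 w(\epsilon) \triangleq \frac{f(\epsilon)}{D(\epsilon)}.
\end{equation}
We shall aim for $\log F_\epsilon \approx hf(\epsilon)$ and $W_\epsilon \approx hw(\epsilon)$ for a large parameter $h$.
In $hw(y)$ observations, a change at level $y$ supplies evidence of about $hw(y)D(x,y)$ against no change at level $x$.
Our aim therefore requires
\begin{equation*}
 G(x,y) \triangleq \log \frac{w(y)D(x,y)}{f(x)}
\end{equation*}
to be non-negative.
The following theorem shows that this always holds.

\begin{theorem}
\label{theorem:submodular}
For all nominal distributions $p_0 \neq p_1$, the function $D(x,y)$ is continuously differentiable on $(0,\epsilon^*)^2$ with
\begin{equation}
 \label{eq:gradient}
 \partial_x D = -\frac{b-1}{1-x}, \qquad \partial_y D = -\frac{D-\log a}{1-y}.
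\end{equation}
Moreover,
\begin{equation}
 \label{eq:kappa}
 \kappa(x,y) \triangleq -\partial_y\partial_x \log D = \frac{(b-1)\log(1/a) - D}{(1-x)(1-y)D^2} > 0
\end{equation}
and
\begin{equation}
 \label{eq:gap}
 G(x,y) = \int_y^x \!\! \int_y^s \kappa(s,t) \,\mathrm{d}t\,\mathrm{d}s \geq 0.
\end{equation}
For each compact $K \subset (0,\epsilon^*)$, there is a $c>0$ such that $G(x,y) \geq c(x-y)^2$ whenever $x \in K$ or $y \in K$.
\end{theorem}
\begin{IEEEproof}
Applying \eqref{eq:variational} with $g = z_{xy}$ at any other levels $(x',y')$ gives
\begin{equation*}
 D(x',y') \geq (1-y')p_1(z_{xy}) + y'\log a - (1-x')p_0(e^{z_{xy}}) - x'b + 1,
\end{equation*}
with equality at $(x',y') = (x,y)$.
Thus $D$ has a supporting plane at every point, and the slopes of these planes are continuous in $(x,y)$.
It follows that $D$ is continuously differentiable with these slopes as its gradient.
By \eqref{eq:null} and \eqref{eq:alt}, the slopes are those in \eqref{eq:gradient}.

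The upper clipping point does not depend on $y$, so $\partial_y b = -b/(1-y)$.
Differentiating $\partial_x \log D = -(b-1)/((1-x)D)$ with respect to $y$ gives the equality in \eqref{eq:kappa}.
To prove positivity, let $X = e^{z_{xy}}$.
Since $\mu_x(X) = 1$ and $(b-X)(X-a) \geq 0$, we have
\begin{equation*}
 D = \mu_x(X\log X) \leq \mu_x(X^2)-1 \leq (b-1)(1-a) < (b-1)\log(1/a).
\end{equation*}

On the diagonal $b = U(x)$, so $(\log f)'(x)$ is the value of $\partial_x\log D$ at $(x,x)$.
Hence $\partial_x G(x,y) = \int_y^x \kappa(x,t)\,\mathrm{d}t$, and \eqref{eq:gap} follows from $G(y,y)=0$.
The right-hand side of \eqref{eq:gap} integrates the positive continuous function $\kappa$ over a triangle with vertices $(x,x)$, $(x,y)$ and $(y,y)$.
Keeping only a corner at the diagonal vertex that corresponds to $K$ gives $G(x,y) \geq c\min\{|x-y|,\delta\}^2$ for some $c,\delta>0$.
The last assertion follows because $|x-y|<1$.
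\end{IEEEproof}

\subsection{Performance Bounds}

For a bounded function $z$, the CUSUM statistic $S_k(z) \triangleq \max_{1 \leq n \leq k} \sum_{t=n}^k z(Y_t)$ satisfies the recursion $S_k = S_{k-1}^+ + z(Y_k)$ with $S_0 = 0$.
The next two lemmas use standard Shiryaev--Roberts arguments (cf.~\cite{Pollak2009}).
We include proofs because we need constants that are uniform in the level.

\begin{lemma}
\label{lemma:false}
Let $z_1,\ldots,z_m$ satisfy $\mu(e^{z_r}) \leq 1$, and let $T$ be the first time that $S_k(z_r) \geq \theta_r$ for some $r$.
Then $E^\mu[T] \geq (\sum_r e^{-\theta_r})^{-1}$.
\end{lemma}
\begin{IEEEproof}
Let $R_k^r = (1+R_{k-1}^r)e^{z_r(Y_k)}$ with $R_0^r = 0$.
Then $R_k^r \geq e^{S_k(z_r)}$ for $k \geq 1$, and $\sum_r e^{-\theta_r}(R_k^r-k)$ is a supermartingale under $P^\mu$.
Optional stopping gives $P^\mu(T \leq n) \leq E^\mu[\min\{T,n\}]\sum_r e^{-\theta_r}$.
Letting $n \to \infty$ completes the proof.
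\end{IEEEproof}

\begin{lemma}
\label{lemma:lower}
Suppose that $0 < D(\nu\|\mu) < \infty$ and $W = \mathcal{W}(T;\mu,\nu) < \infty$.
Then
\begin{equation}
 \label{eq:lowerWeak}
 \log E^\mu[T] \leq D(\nu\|\mu)W + 1 + \log W.
\end{equation}
If also $|\log(\mathrm{d}\nu/\mathrm{d}\mu)| \leq B$, then
\begin{equation}
 \label{eq:lowerStrong}
 \log E^\mu[T] \leq D(\nu\|\mu)W + 1 + \frac{B^2+2}{2D(\mu\|\nu)}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Truncating $T$ does not increase its delay, so we may assume that $T$ is bounded.
Let $F = E^\mu[T]$, $R_0 = 0$, $R_n = (1+R_{n-1})\frac{\mathrm{d}\nu}{\mathrm{d}\mu}(Y_n)$ and $Q_n = \log(1+R_n)$.
A change of measure gives
\begin{equation}
 \label{eq:sr}
 E^\mu \sum_{n=1}^T (1+R_{n-1})
 = \sum_{\lambda \geq 1} E_\lambda^{\mu,\nu}(T-\lambda+1)^+
 \leq W\sum_{\lambda \geq 1} P^\mu(T \geq \lambda) = WF.
\end{equation}
Since $(1+R)\log(1+R)-R\log R \leq 1+\log(1+R)$, we have
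\begin{equation*}
 E^\mu[R_n\log R_n \,|\, \mathcal{F}_{n-1}] - R_{n-1}\log R_{n-1}
 \leq (1+R_{n-1})D(\nu\|\mu) + 1 + Q_{n-1}.
\end{equation*}
We sum this inequality up to $T$ and use $E^\mu[R_T] = F$, Jensen's inequality and \eqref{eq:sr} to obtain
\begin{equation*}
 F\log F \leq D(\nu\|\mu)WF + F + E^\mu\sum_{n=1}^T Q_{n-1}.
\end{equation*}
By \eqref{eq:sr} and the concavity of the logarithm, the last term is at most $F\log W$, which proves \eqref{eq:lowerWeak}.
For \eqref{eq:lowerStrong}, the inequality $\log^2(1+e^s) \leq s^2+2$ gives
\begin{equation*}
 E^\mu[Q_n^2 \,|\, \mathcal{F}_{n-1}] \leq Q_{n-1}^2 - 2D(\mu\|\nu)Q_{n-1} + B^2 + 2.
\end{equation*}
Summing up to $T$ bounds the same term by $(B^2+2)F/(2D(\mu\|\nu))$.
\end{IEEEproof}

\section{Minimax Robustness at Every Contamination Level}
\label{sec:robust}

In this section, we use Theorem \ref{theorem:submodular} to construct procedures that do not need the level.
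We treat detection first, then diagnosis with type-specific constraints, and finally diagnosis with a common constraint.

\subsection{Quickest Change Detection}

Our procedure is a matrix of CUSUM statistics indexed by pairs of levels.
For $h>0$, let $\mathcal{A}_h$ and $\mathcal{B}_h$ be the sets of integer multiples of $h^{-1}$ and $h^{-1/2}$, respectively, that lie in $(0,\epsilon^*)$.
Define the thresholds
\begin{equation}
 \label{eq:thresholds}
 \theta_h(x,y) \triangleq h f(x) e^{G(x,y)/2} = h w(y) D(x,y) e^{-G(x,y)/2}
\end{equation}
and the stopping rule
\begin{equation}
 \label{eq:rule}
 T_h \triangleq \inf\left\{ k \geq 1 : \max_{y \in \mathcal{B}_h} \min_{x \in \mathcal{A}_h} \left[ S_k(z_{xy}) - \theta_h(x,y) \right] \geq 0 \right\}.
\end{equation}
The rule stops when a change at some level has been distinguished from no change at every level.
It updates at most $h^{3/2}$ recursions per observation.
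The thresholds assign half of the slack $G$ to false alarms and half to the delay.

\begin{theorem}
\label{theorem:detection}
Let $p_0 \neq p_1$ be arbitrary.
For every compact interval $K \subset (0,\epsilon^*)$, there is a constant $C$ such that, for all sufficiently large $h$ and all $\epsilon \in K$,
\begin{equation*}
 |\log F_\epsilon(T_h) - hf(\epsilon)| \leq C, \qquad |W_\epsilon(T_h) - hw(\epsilon)| \leq C,
\end{equation*}
and
\begin{equation}
 \label{eq:main}
 W_\epsilon(T_h) \leq W_\epsilon^*\left( F_\epsilon(T_h) \right) + C.
\end{equation}
The rule $T_h$ depends on neither $\epsilon$ nor $K$.
\end{theorem}
\begin{IEEEproof}
Let $K' \subset (0,\epsilon^*)$ be a compact interval that contains $K$ in its interior.
The positive constants $c$ and $C$ may change from line to line, and depend only on $p_0$, $p_1$, $\epsilon_0$, $K$ and $K'$.
Fix $\epsilon \in K$.

\emph{Step 1 (false alarms).}
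Let $x$ be the smallest element of $\mathcal{A}_h$ with $x \geq \epsilon$, so that $\mathcal{P}_0(\epsilon) \subset \mathcal{P}_0(x)$.
At time $T_h$, one of the statistics $S_k(z_{xy})$ with $y \in \mathcal{B}_h$ has reached its threshold.
Lemma \ref{lemma:false} and \eqref{eq:null} give
\begin{equation}
 \label{eq:explicit}
 F_\epsilon(T_h) \geq \Bigg( \sum_{y \in \mathcal{B}_h} e^{-\theta_h(x,y)} \Bigg)^{-1}.
\end{equation}
By Theorem \ref{theorem:submodular} and $x-\epsilon \leq 1/h$, we have $\theta_h(x,y) \geq hf(\epsilon) - C + ch(x-y)^2$.
The spacing of $\mathcal{B}_h$ is $h^{-1/2}$, so $\sum_y e^{-ch(x-y)^2} \leq C$ and
\begin{equation}
 \label{eq:falseBound}
 \log F_\epsilon(T_h) \geq hf(\epsilon) - C.
\end{equation}

\emph{Step 2 (post-change drifts).}
Fix $y \in \mathcal{B}_h$ with $|y-\epsilon| \leq h^{-1/2}$, and let $x$ now range over $(0,\epsilon^*)$.
Generate each post-change observation by first deciding, with probability $\epsilon$, whether it is an outlier.
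Let $\zeta_k(x)$ be the value of $z_{xy}$ at the $k$th post-change observation, with $\Lambda$ replaced by zero in \eqref{eq:score} if that observation is an outlier.
This replacement can only decrease $z_{xy}$.
The functions $\zeta_k(\cdot)$ are independent and identically distributed, and their law does not depend on the contaminating distribution.
By \eqref{eq:alt} and \eqref{eq:gradient}, their mean is
\begin{equation*}
 m(x) = (1-\epsilon)p_1(z_{xy}) + \epsilon\log a = D(x,y)\left[ 1+(\epsilon-y)r(x) \right],
\end{equation*}
where $r(x) \triangleq \partial_y\log D(x,y)$.

By Lemma \ref{lemma:huber} and \eqref{eq:gradient}, $D(x,y) \geq c$ and $|r(x)| \leq C$ for all $x$, and $\partial_y\log D$ is Lipschitz on $K' \times K'$.
Hence $m(x) \geq c$ and $|r(x)-r(y)| \leq C|x-y|$ for all $x$.
The derivative of $\log w$ at $t$ is the value of $-\partial_y\log D$ at $(t,t)$, so
\begin{equation*}
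 |\log w(\epsilon) - \log w(y) + (\epsilon-y)r(y)| \leq C/h.
\end{equation*}
Combining these estimates with \eqref{eq:thresholds} and Theorem \ref{theorem:submodular}, we obtain
\begin{equation*}
 \log\frac{\theta_h(x,y)}{m(x)\,hw(\epsilon)}
 \leq -\frac{G(x,y)}{2} + \frac{C|x-y|}{\sqrt{h}} + \frac{C}{h}
 \leq -c(x-y)^2 + \frac{C}{h}.
\end{equation*}
There are therefore constants $c_1, C_1 > 0$ such that, with $n_0 \triangleq hw(\epsilon)+C_1$,
\begin{equation}
 \label{eq:times}
 \theta_h(x,y)/m(x) \leq n_0 - c_1h(x-y)^2 \quad \text{for all } x \in (0,\epsilon^*).
\end{equation}

\emph{Step 3 (fluctuations).}
Let $\bar{n} \triangleq \lceil 2n_0 \rceil$ and define
\begin{equation*}
 M_n(x) \triangleq \sum_{k=1}^n \left( \frac{\zeta_k(x)}{m(x)} - 1 \right),
 \qquad
 V \triangleq \max_{n \leq \bar{n}} \max_{x \in \mathcal{A}_h} \left[ M_n(y)-M_n(x)-c_1h(x-y)^2 \right]^+.
\end{equation*}
We claim that $E[V] \leq C$.
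For a random walk $X_n$ with centred increments bounded by $B$, integrating Hoeffding's maximal inequality gives
\begin{equation}
 \label{eq:hoeffding}
 E\Big[ \big( \max_{n \leq \bar{n}}|X_n| - s \big)^+ \Big] \leq CB\sqrt{\bar{n}}\, e^{-s^2/(2\bar{n}B^2)}, \qquad s \geq 0.
\end{equation}
On $K'$, the function $\zeta_k(\cdot)/m(\cdot)$ is Lipschitz with a deterministic constant $C$ and has mean one.
For almost every $t \in K'$, the derivative $M_n'(t)$ is therefore a random walk with centred increments bounded by $C$.
For $x \in K'$,
\begin{equation*}
 M_n(y)-M_n(x)-c_1h(x-y)^2 \leq \int_{K'} \left( |M_n'(t)| - 2c_1h|t-y| \right)^+ \mathrm{d}t.
\end{equation*}
By \eqref{eq:hoeffding}, these points $x$ contribute at most $C\sqrt{h}\int e^{-ch(t-y)^2}\mathrm{d}t \leq C$ to $E[V]$.
There are at most $h$ other points in $\mathcal{A}_h$.
They satisfy $|x-y| \geq c$ and $x \geq 1/h$, so that $|\zeta_k(x)| \leq C\log h$ by Lemma \ref{lemma:huber}.
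By \eqref{eq:hoeffding}, they contribute at most $Ch^2e^{-ch/\log^2 h}$.
This proves the claim.

\emph{Step 4 (delay).}
Let $N$ be the first $n \geq 1$ at which $\sum_{k=1}^n\zeta_k(x) \geq \theta_h(x,y)$ for all $x \in \mathcal{A}_h$.
If $0 \leq n < N$ and $n \leq \bar{n}$, then $n+M_n(x) < \theta_h(x,y)/m(x)$ for some $x \in \mathcal{A}_h$, and \eqref{eq:times} gives
\begin{equation}
 \label{eq:beforeN}
 n + M_n(y) \leq n_0 + V.
\end{equation}
Let $N' = \min\{N,\bar{n}\}$.
The increments of $M_n(y)$ are bounded by $C$.
Optional stopping and \eqref{eq:beforeN} at $n = N'-1$ therefore give
\begin{equation*}
 E[N'] = E[N'+M_{N'}(y)] \leq n_0 + C.
\end{equation*}
By \eqref{eq:beforeN} at $n=\bar{n}$ and the inequalities of Chebyshev and Markov,
\begin{equation*}
 P(N > \bar{n}) \leq P(M_{\bar{n}}(y) \leq -n_0/2) + P(V \geq n_0/2) \leq C/h.
\end{equation*}
Now divide the post-change observations into blocks of length $\bar{n}$ and run a copy of $N$ in each.
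A CUSUM statistic is at least the sum of its increments over any window that ends at the current time.
Whatever the pre-change observations, $T_h$ thus occurs no later than the first time that a copy stops within its block.
Hence
\begin{equation}
 \label{eq:delayBound}
 W_\epsilon(T_h) \leq \frac{E[N']}{P(N \leq \bar{n})} \leq hw(\epsilon) + C.
\end{equation}

\emph{Step 5 (comparison with a known level).}
Apply \eqref{eq:lowerStrong} to $(\mu_\epsilon,\nu_\epsilon)$, and bound its constant using Lemma \ref{lemma:huber}.
Every procedure $\eta$ then satisfies $W_\epsilon(\eta) \geq \log F_\epsilon(\eta)/D(\epsilon) - C$.
Since $f = wD$, this inequality together with \eqref{eq:falseBound} and \eqref{eq:delayBound} proves all three assertions.
\end{IEEEproof}

Since $f(\epsilon_0)=1$, a choice $h = \log\gamma + O(1)$ meets the constraint $F_{\epsilon_0} \geq \gamma$, and \eqref{eq:explicit} allows this choice to be made without asymptotics.
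The rule \eqref{eq:rule} thus matches the exactly minimax CUSUM rule of \cite{Unnikrishnan2011} at its own design level, up to a bounded extra delay.
Steps 1 to 4 are unchanged if the contaminating distribution is chosen at each time as a function of the past.

\subsection{Quickest Change Diagnosis with Type-Specific Constraints}

We now let $J$ be arbitrary.
Write $D_{ij}$, $f_{ij}$, $w_{ij}$ and $\epsilon_{ij}^*$ for the quantities of Section \ref{sec:levels} with $(p_i,p_j)$ in place of $(p_0,p_1)$.
Let $\epsilon^* \triangleq \min_{(i,j)}\epsilon_{ij}^*$ and take a common reference level $\epsilon_0 < \epsilon^*$.

To assess each kind of error separately, we describe a procedure by stopping times $T^1,\ldots,T^J$, where $T^j$ is the first time that type $j$ is announced.
For example, we may take $T^j = T_{d=j}$.
Define
\begin{equation*}
 W_\epsilon^j \triangleq \sup_{\mu \in \mathcal{P}_0(\epsilon),\, \nu \in \mathcal{P}_j(\epsilon)} \mathcal{W}(T^j;\mu,\nu),
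 \qquad
 F_\epsilon^{ij} \triangleq \inf_{\mu \in \mathcal{P}_i(\epsilon)} E^\mu[T^j].
\end{equation*}
Let $T_h^j$ be the first time at which the stopping condition in \eqref{eq:rule} holds for all of the pairs $(p_i,p_j)$, $i \neq j$.
This is the MCUSUM algorithm with each entry replaced by a matrix over levels.

\begin{theorem}
\label{theorem:typewise}
Let $p_0,\ldots,p_J$ be arbitrary distinct distributions and let $K \subset (0,\epsilon^*)$ be a compact interval.
There is a constant $C$ such that every procedure satisfies
\begin{equation*}
 W_\epsilon^j \geq \max_{i \neq j} \frac{\log F_\epsilon^{ij}}{D_{ij}(\epsilon)} - C
\end{equation*}
for all $j$ and all $\epsilon \in K$.
As $h \to \infty$, the procedure $(T_h^1,\ldots,T_h^J)$ satisfies, uniformly in $\epsilon \in K$,
\begin{equation*}
 \log F_\epsilon^{ij} \geq hf_{ij}(\epsilon)-C
 \quad\text{and}\quad
 W_\epsilon^j \leq (1+o(1))\max_{i \neq j} \frac{\log F_\epsilon^{ij}}{D_{ij}(\epsilon)}.
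\end{equation*}
\end{theorem}
\begin{IEEEproof}
The first assertion follows from \eqref{eq:domination} and \eqref{eq:lowerStrong}, applied to $T^j$ and the least favourable distributions for each pair $(p_i,p_j)$.
The bound on $F_\epsilon^{ij}$ follows from \eqref{eq:falseBound}, since $T_h^j$ is no earlier than the rule \eqref{eq:rule} for that pair.

For the delay, fix $\delta>0$ and take post-change blocks of length $n = \lceil (1+\delta)h\max_i w_{ij}(\epsilon) \rceil$.
By \eqref{eq:times} and Hoeffding's inequality, each block sum of $\zeta_k(x)$ falls short of its threshold with probability at most $e^{-ch/\log^2h}$.
There are at most $Jh$ such sums in a block.
Each block therefore triggers $T_h^j$ with probability $1-o(1)$, and $W_\epsilon^j \leq (1+o(1))n$.
The assertion follows because $w_{ij} = f_{ij}/D_{ij}$ and $\delta$ is arbitrary.
\end{IEEEproof}

Thus, at every level, no procedure that knows the level can meet the same error constraints with an asymptotically smaller delay for any change-type.

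\subsection{The Cost of an Unknown Level under a Common Constraint}

The profiles $f_{ij}$ agree at $\epsilon_0$ but may separate at other levels.
The criterion $F_\epsilon$ of \cite{Molloy2020} credits only the smallest of them, and so poses a harder problem.
We solve this problem to first order for uncertainty sets more general than \eqref{eq:sets}.

Let $\mathcal{E} \subset (0,1)$ be compact.
For $\epsilon \in \mathcal{E}$, let $\mathcal{P}_j(\epsilon)$ be sets that increase with $\epsilon$ and contain the sets \eqref{eq:sets}.
We now define
\begin{equation*}
 D(x,y) \triangleq \min_{(i,j)} \inf\{ D(\nu\|\mu) : \mu \in \mathcal{P}_i(x),\ \nu \in \mathcal{P}_j(y) \},
 \qquad D(x) \triangleq D(x,x).
\end{equation*}
We make two assumptions.
\begin{itemize}
 \item[(A1)] The function $D(x)$ is positive and continuous on $\mathcal{E}$.
 \item[(A2)] For all $(i,j)$, $x,y \in \mathcal{E}$ and $\delta>0$, there is a bounded function $z$ with $\mu(e^z) \leq 1$ on $\mathcal{P}_i(x)$ and $\nu(z) \geq (1-\delta)D(x,y)$ on $\mathcal{P}_j(y)$.
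\end{itemize}
By Lemma \ref{lemma:huber}, both hold for the sets \eqref{eq:sets} when $\mathcal{E} \subset (0,\epsilon^*)$.
Assumption (A2) also holds for closed convex sets on a finite alphabet.
Indeed, the right-hand side of \eqref{eq:variational} is concave in $g$, affine in $(\mu,\nu)$, and has supremum $D(\nu\|\mu)$ over $g$.
The minimax theorem supplies a nearly optimal $g$, and we take $z = g-\log\sup_\mu\mu(e^g)$.

Following \cite{Mei2006}, we define the efficiency of $\eta$ at level $\epsilon$ as
\begin{equation*}
 \rho_\epsilon(\eta) \triangleq \frac{\log F_\epsilon(\eta)}{D(\epsilon)W_\epsilon(\eta)},
\end{equation*}
with $\rho_\epsilon(\eta) = 0$ if the delay is infinite.

\begin{theorem}
\label{theorem:cost}
Under (A1) and (A2), the maximum of $\liminf_{h \to \infty}\inf_{\epsilon \in \mathcal{E}}\rho_\epsilon(\eta_h)$ over all families of procedures with $\inf_{\epsilon \in \mathcal{E}}F_\epsilon(\eta_h) \to \infty$ is
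\begin{equation}
 \label{eq:cycles}
 \rho^* \triangleq \inf_{m \geq 1}\ \inf_{x_1,\ldots,x_m \in \mathcal{E}} \left( \prod_{k=1}^m \frac{D(x_k,x_{k+1})}{D(x_k)} \right)^{1/m},
 \qquad x_{m+1} \triangleq x_1.
\end{equation}
Moreover,
\begin{equation}
 \label{eq:squareRoot}
 \sqrt{D(\max\mathcal{E})/D(\min\mathcal{E})} \leq \rho^* \leq 1.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Taking $m=1$ gives $\rho^* \leq 1$.
The sets are nested, so
\begin{equation*}
 D(x,y) \geq \min\{D(x),D(y)\} \geq \sqrt{D(x)D(y)}\sqrt{D(\max\mathcal{E})/D(\min\mathcal{E})},
\end{equation*}
which proves \eqref{eq:squareRoot}.

For the converse, we may assume that the limiting efficiency is positive.
Then $W_\epsilon = O(\log F_\epsilon)$ at each level, and $F_\epsilon$ is finite by \eqref{eq:wald} and \eqref{eq:lowerWeak}.
We claim that, for all $x,y \in \mathcal{E}$,
\begin{equation}
 \label{eq:cross}
 \log F_x \leq (1+o(1))D(x,y)W_y.
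\end{equation}
Fix $\mu \in \mathcal{P}_i(x)$ and $\nu \in \mathcal{P}_j(y)$ with $D(\nu\|\mu)$ close to $D(x,y)$.
If $i=0$, then $E^\mu[T] \geq F_x/J$ by \eqref{eq:wald}, and so \eqref{eq:domination} and \eqref{eq:lowerWeak} give
\begin{equation*}
 \log(F_x/J) \leq D(\nu\|\mu)W_y + 1 + \log W_y.
\end{equation*}
If $i \geq 1$, then \eqref{eq:wald} gives $P^\mu(d=j) \leq W_x/F_x$ and $P^\nu(d \neq j) \leq JW_y/F_y \to 0$.
Wald's identity and the data processing inequality now give
\begin{equation*}
 D(\nu\|\mu)W_y \geq D(\nu\|\mu)E^\nu[T] \geq P^\nu(d=j)\log(F_x/W_x) - \log 2 = (1-o(1))\log F_x.
\end{equation*}
This proves \eqref{eq:cross} in both cases.
Multiplying \eqref{eq:cross} around a cycle $x_1,\ldots,x_m$ shows that the limiting efficiency is at most $\rho^*$.

For achievability, fix $\delta \in (0,1/2)$.
By (A1), there is a finite set $\mathcal{G} \subset \mathcal{E}$ such that each $\epsilon \in \mathcal{E}$ has some $y \in \mathcal{G}$ with $y \geq \epsilon$ and $D(y) \geq (1-\delta)D(\epsilon)$.
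We use the standard shortest-path potential for minimum cycle means (cf.~\cite{Karp1978}).
Give the arc from $x$ to $y$ the weight $D(x,y)/(\rho^*D(x))$, so that the product of the weights around every cycle is at least one.
Let $v(x)>0$ be the least product along a path in $\mathcal{G}$ that starts at $x$, including the empty path.
Then
\begin{equation}
 \label{eq:potential}
 \rho^*D(x)v(x) \leq D(x,y)v(y) \quad \text{for all } x,y \in \mathcal{G}.
\end{equation}
Let $z_{xy}^{ij}$ be the functions supplied by (A2).
Stop and announce $j$, with ties broken arbitrarily, as soon as there is a $y \in \mathcal{G}$ such that
\begin{equation*}
 S_k(z_{xy}^{ij}) \geq h\rho^*D(x)v(x) \quad \text{for all } i \neq j \text{ and } x \in \mathcal{G}.
\end{equation*}
Restarting can only decrease a CUSUM statistic, so Lemma \ref{lemma:false} gives $\log F_x \geq h\rho^*D(x)v(x)-\log|\mathcal{G}|$ for $x \in \mathcal{G}$.
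By \eqref{eq:potential} and Hoeffding's inequality, a block of $\lceil hv(y)/(1-2\delta) \rceil$ post-change observations at level $y \in \mathcal{G}$ triggers an alarm with probability $1-o(1)$, uniformly over $\mathcal{P}_j(y)$.
Hence $W_y \leq (1+o(1))hv(y)/(1-2\delta)$.
Rounding each level up to $\mathcal{G}$ gives a limiting efficiency of at least $(1-\delta)(1-2\delta)\rho^*$ on $\mathcal{E}$.
Letting $\delta$ decrease sufficiently slowly with $h$ completes the proof.
\end{IEEEproof}

When $\mathcal{E}$ is a single point, Theorem \ref{theorem:cost} gives $\rho^*=1$.
Thus $1/\rho^*$ is exactly the factor in delay that is lost by not knowing the level.
The next corollary gives a condition under which nothing is lost, and shows that the profile \eqref{eq:profiles} is then forced.

\begin{corollary}
\label{cor:unique}
Consider the sets \eqref{eq:sets} and a compact interval $\mathcal{E} \subset (0,\epsilon^*)$ that contains $\epsilon_0$.
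Suppose that there is a pair $(i_*,j_*)$ such that, for every $(i,j)$, some Markov kernel maps $(p_i,p_j)$ to $(p_{i_*},p_{j_*})$.
Then $\rho^*=1$, and every family of procedures that attains this efficiency satisfies
\begin{equation*}
 \log F_\epsilon/\log F_{\epsilon_0} \to f_{i_*j_*}(\epsilon) \quad \text{for all } \epsilon \in \mathcal{E}.
\end{equation*}
\end{corollary}
\begin{IEEEproof}
A Markov kernel maps a contamination neighbourhood into the contamination neighbourhood of the image.
The data processing inequality therefore gives $D(x,y) = D_{i_*j_*}(x,y)$.
Let $f$ and $G$ refer to this pair.
The product in \eqref{eq:cycles} equals $\exp\sum_k G(x_k,x_{k+1})$, which is at least one by Theorem \ref{theorem:submodular}.
Hence $\rho^*=1$.

For a family with efficiency one, \eqref{eq:cross} becomes
\begin{equation*}
 \frac{\log F_x}{f(x)} \leq (1+o(1))\,e^{G(x,y)}\,\frac{\log F_y}{f(y)}.
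\end{equation*}
By \eqref{eq:gap}, $G(x,y) \leq C(x-y)^2$ on $\mathcal{E} \times \mathcal{E}$.
Apply the displayed inequality in both directions along a partition of the interval between $\epsilon_0$ and $\epsilon$ into $m$ equal parts.
The exponents sum to $O(1/m)$, and letting $m \to \infty$ completes the proof.
\end{IEEEproof}

\section{Examples}
\label{sec:examples}

Our first example is a change in the mean of a Gaussian vector.
Let $p_j = \mathcal{N}(\varphi_j,\Sigma)$, with distinct means and a common non-singular covariance.
A pair of these distributions can be mapped to any pair at a smaller or equal Mahalanobis distance by an affine map followed by added Gaussian noise.
Corollary \ref{cor:unique} therefore applies with the closest pair.
For any number of change-types in any dimension, one diagnosis procedure is asymptotically minimax at every level in $\mathcal{E}$ under the criterion of \cite{Molloy2020}.

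Tuned procedures need not have this property, even when $J=1$.
The worst pre-change drift at level $\epsilon$ of the CUSUM rule tuned to $\epsilon_0$ is $(1-\epsilon)p_0(z_{\epsilon_0\epsilon_0}) + \epsilon\log U(\epsilon_0)$.
For Gaussian distributions, the first term stays bounded and the second diverges as $\epsilon_0 \to 0$.
For a fixed $\epsilon$ and a small $\epsilon_0$, the drift is thus positive, and the mean time to false alarm grows only linearly in the threshold.

Our second example shows that efficiency at every level is not automatic.
For $0 < \epsilon \leq 1/64$, consider the levels $\mathcal{E} = \{\epsilon,4\epsilon\}$ and the four-letter distributions
\begin{equation*}
 p = \left( \tfrac12+16\epsilon,\ \tfrac12-16\epsilon,\ 0,\ 0 \right),
 \qquad
 q = \left( \tfrac12-2\epsilon,\ \tfrac12-2\epsilon,\ 4\epsilon,\ 0 \right).
\end{equation*}

\begin{proposition}
\label{prop:example}
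There are absolute constants $c,C>0$ such that $c\sqrt{\epsilon} \leq \rho^* \leq C\sqrt{\epsilon}$ in both of the following problems:
\begin{enumerate}
 \item detection with $(p_0,p_1) = (p,q)$, where $\mathcal{P}_j(x)$ is the total variation ball of radius $x$ about $p_j$;
 \item diagnosis with $p_0 = (0,0,0,1)$, $(p_1,p_2) = (p,q)$ and the contamination neighbourhoods \eqref{eq:sets}.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Contamination neighbourhoods lie in the total variation balls of the same radius.
At level $4\epsilon$, members of the balls about $p$ and $q$ differ by at least $10\epsilon$ on the first letter.
At level $\epsilon$, they give the third letter probabilities of at most $\epsilon$ and at least $3\epsilon$, respectively.
In the second problem, the pairs involving $p_0$ have relative entropy greater than one.
Pinsker's inequality and the bound $D(\nu\|\mu) \geq \sum(\sqrt{\nu}-\sqrt{\mu})^2$ thus give $D(4\epsilon) \geq 200\epsilon^2$ and $D(\epsilon) \geq \epsilon/2$ in both problems.

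Let $\delta_3$ be the point mass on the third letter, and let $p' = (1-4\epsilon)p+4\epsilon\delta_3$ and $q' = (\frac12,\frac12,0,0)$.
Each of $D(q\|p')$, $D(p'\|q)$ and $D(q'\|p)$ is at most $C\epsilon^2$.
In both problems, $D(4\epsilon,\epsilon) \leq D(q\|p')$.
In the first problem $D(\epsilon,4\epsilon) \leq D(q'\|p)$, and in the second $D(\epsilon,4\epsilon) \leq D(p'\|q)$.
The cycle of length two in \eqref{eq:cycles} therefore gives $\rho^* \leq C\sqrt{\epsilon}$.
The lower bound follows from \eqref{eq:squareRoot}, since $D(\epsilon) \leq D(q\|(1-\epsilon)p+\epsilon\delta_3) \leq C\epsilon$.
\end{IEEEproof}

Proposition \ref{prop:example} shows that the square root in \eqref{eq:squareRoot} is sharp.
It also explains the role of contamination in Theorem \ref{theorem:submodular}.
In both problems, the evidence carried by the third letter can be erased by perturbing either the null or the alternative of some test.
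In detection under contamination, each tail of the likelihood ratio can be erased from one side only.

\section{Conclusion}
\label{sec:conclusion}

We showed that a single recursive detection procedure is minimax to within an additive constant at every contamination level below the breakdown point.
We also obtained a first-order counterpart for diagnosis with type-specific constraints, and the exact cost of an unknown level under a common constraint.
Our additive constant is uniform on compact ranges of levels, and we have not determined its best value.
As in \cite{Nikiforov1995,Molloy2020}, false isolation is measured for changes that are present from the start.
Controlling it for late changes (cf.~\cite{Warner2022}) at every level remains for future work.

\end{document}
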